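# WHAT ONE TRAINING SNAPSHOT DETERMINES: EXACT IDENTIFICATION OF CENTERED RANDOM RELU NETWORKS AT SAMPLE SIZE NEARLY LINEAR IN THE WIDTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask when the training predictions and the empirical neural tangent kernel matrix of a deep ReLU network, read exactly at one time, determine the network. For generic parameters and inputs, with hidden widths at least three, we give a sufficient condition involving only the activation patterns. Under this condition, any fully connected ReLU network with no more parameters and the same predictions and kernel is the same network up to relabeling its neurons. We verify the condition with high probability for Gaussian inputs and Gaussian initialization with centered preactivations, at fixed depth and with polynomially related widths and sample size. It suffices to have $m(\log m)^C$ samples, where $m$ is the largest layer size, including the input. For comparable layer sizes, this is the square root of the number $p$ of parameters up to logarithms. That order is necessary, whereas predictions alone need order $p$ samples. These are uniqueness results for exact values. They give no efficient algorithm or noise guarantee.

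## 1 INTRODUCTION

A training run is often summarized by its predictions on the training set, its empirical neural tangent kernel (NTK), and a few norms and spectra. Anonymous (2027) call this time series the empirical training record. They construct ReLU networks that share a record on a time interval while their functions and breakpoint histories differ. Their examples have few samples and blocks of neurons with a common activation pattern. They leave open how the ambiguity behaves under random initialization and on other data.

Our question is how many samples it takes for the ambiguity to disappear. We use only the predictions and the NTK matrix at a single time, and call this pair a *snapshot*.

A snapshot on $n$ samples contains $n(n+3)/2$ numbers, so a network with $p$ parameters needs at least about $\sqrt{2p}$ samples. Counting gives no converse. The activation patterns are not observed, and a competing network may have different patterns, distant weights, or another depth.

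**Main results. A snapshot determines a generic network with sufficiently varied activation patterns.** Theorem 3.1 gives a finite condition on the patterns of a network with hidden widths at least three. Under it, the snapshot determines the architecture and all weights and biases, up to permutation, among fully connected ReLU networks with at most $p$ parameters. Nothing is assumed about the competitor's weights or patterns. Even the usual neuronwise rescalings are excluded.

**For centered random networks, nearly linearly many samples in the width suffice.** Consider Gaussian inputs and Gaussian weights, with biases that center the preactivations. Fix the depth, and let the widths and sample size be polynomially related. Then $m(\log m)^C$ samples suffice with high probability, where $m$ is the largest layer size (Theorem 4.1). This is optimal up to the logarithmic factor if the input layer, or each of two consecutive layers, has size comparable to $m$ (Proposition 4.2). In this setting the first entry of the record already fixes the whole gradient-descent trajectory, including every breakpoint history.

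The proof uses the competitor's rescaling symmetries. Rescaling a neuron preserves the function but changes the kernel by an explicit term. We transfer this change to the true network and show that it must be a rescaling there too. This splits the kernel into layers, and each layer into neurons.

**Relation to prior work.** The closest positive result is due to Guo et al. (2026, Proposition C.5.1). They show that the function and the NTK on the *whole input space* identify a bias-free network with one hidden layer, in general position, among networks of the same width. We treat any depth and a finite kernel matrix. Yang (2026) studies identification from an entire loss curve in quadratic networks.

Identification of deep ReLU networks from their functions is studied by Phuong and Lampert (2020) and Rolnick and Kording (2020). Grillo and Montúfar (2026) find an open set of parameters identifiable from the full function in every architecture with input and hidden widths at least two. Stock and Gribonval (2023) and Bona-Pellissier et al. (2022) give conditions for *local* identifiability from finitely many values. For regular tanh networks, Grohs and Trödler (2026) obtain global identifiability from $2p+1$ generic values. Results based on function values need order $p$ samples by dimension counting.

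Using additional generic measurements to remove spurious solutions is a standard idea (Sontag, 2002; Breiding et al., 2023), and Step 1 of our proof is a version of it. We also use the orthogonal mixing symmetry of Anonymous (2027, Lemmas J.1 and N.1), related to Zhao et al. (2023), to exclude repeated activation patterns in a competitor.

## 2 MODEL, SNAPSHOTS, AND ACTIVATION PATTERNS

A network has an input layer of size $m_0=d$, hidden layers of sizes $m_1,\dots,m_L$, and one output node $o$ in layer $L+1$. Consecutive layers are fully connected. For a non-input node $v$,

$$z_v=b_v+\sum_u w_{uv}h_u,$$

where $h_u=x_u$ for an input and $h_u=\mathrm{ReLU}(z_u)$ for a hidden neuron. The output is $f_\theta=z_o$. The vector $\theta\in\mathbb R^p$ contains all weights and biases, and $N$ is the number of hidden neurons.

The snapshot on $X=(x_1,\dots,x_n)$ consists of the predictions $f_\theta(x_i)$ and the empirical NTK (Jacot et al., 2018),

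$$K_{ik}=\langle\nabla_\theta f_\theta(x_i),\nabla_\theta f_\theta(x_k)\rangle .$$

The inputs are known. The *mask* of a hidden neuron is the vector $s_v(i)=\mathbf 1\{z_v(x_i)>0\}$. If a competitor has a zero preactivation, it may use either bit as the derivative there.

The snapshot *determines* $\theta$ if every network $\theta'$ on $\mathbb R^d$ with at most $p$ parameters and the same snapshot is obtained from $\theta$ by permutations within hidden layers. The depth and widths of $\theta'$ are not prescribed. Some size restriction is necessary, since one can always add neurons that are inactive on the sample.

We call $(\theta,X)$ *generic* if its coordinates are algebraically independent over $\mathbb Q$. This holds almost surely under any law with a density. It implies that no training preactivation of $\theta$ vanishes.

Let $I$ be a set of samples and $Q$ a set of hidden neurons. Prescribe one bit for each neuron in $Q$. The samples in $I$ with those bits form a *class* of $Q$.

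**Definition 2.1.** A set $I$ of samples is *rich* if the following hold.

- **(R1)** Any two samples in $I$ have a common active neuron in every hidden layer.
- **(R2)** For every $Q$ with $|Q|\le L+2$, each of its $2^{|Q|}$ classes contains at least $d$ samples. On each class and for each hidden layer, the constant vector $\mathbf 1$ and the masks of that layer's neurons outside $Q$ are linearly independent.

**Frozen masks.** With the masks fixed, all quantities are polynomials in the parameters and inputs. We keep the masks fixed whenever we differentiate or substitute other parameters or inputs.

Write $\bar x=(1,x)$, with coordinates $0,\dots,d$ and standard basis $e_0,\dots,e_d$. Under the masks of sample $i$, define vectors $F_i$ and $H_u(i)$ by $f(x)=F_i^\top\bar x$ and $h_u(x)=H_u(i)^\top\bar x$. Put $\delta_v(i)=\partial f/\partial z_v$. Then $\delta_o=\mathbf 1$, and for hidden $u$ and $1\le\alpha\le d$,

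$$\delta_u(i)=s_u(i)\sum_v w_{uv}\delta_v(i),\qquad F_i[0]=\sum_v b_v\delta_v(i),\qquad F_i[\alpha]=\sum_v w_{\alpha v}\delta_v(i).\tag{1}$$

The vectors $\delta_v$ do not depend on the biases or on the first-layer weights $w_{\alpha v}$. Set $G^l=\sum_{v\in\text{layer }l}\delta_v\delta_v^\top$. Then $K_{ik}=\bar x_i^\top A_{ik}\bar x_k$, where

$$A_{ik}=\sum_{l=0}^{L}G^{l+1}_{ik}\Big(e_0e_0^\top+\sum_{u\in\text{layer }l}H_u(i)H_u(k)^\top\Big).\tag{2}$$

Primes denote the corresponding quantities for a competitor, computed with its own masks. We write $DP(\xi)$ for the derivative of $P$ in parameter direction $\xi$.

We use three standard facts about polynomials with rational coefficients (Lang, 2002, Chapter VIII).

- **(G1)** A polynomial that is nonzero somewhere is nonzero at every generic point. In particular, a lower bound on a generic rank can be checked at any special point.
- **(G2)** Let the coordinates of $\theta$ be algebraically independent over a field $k\subset\mathbb R$, and let $P$ be a polynomial map over $k$. The transcendence degree of $P(\theta)$ over $k$ equals the rank of $DP$ at $\theta$.
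- **(G3)** Let $\theta'$ have algebraically independent coordinates. For every direction $\zeta'$ there is a direction $\zeta$ such that every equality $P(\theta)=P'(\theta')$ implies $DP(\zeta)=DP'(\zeta')$.

For (G3), extend the derivation $\partial\theta'=\zeta'$ from $\mathbb Q(\theta')$ to $\mathbb Q(\theta,\theta')$, and take $\zeta=\partial\theta$. We call $\zeta$ a *transfer* of $\zeta'$.

## 3 GENERIC NETWORKS

**Theorem 3.1.** *Let $L\ge1$, let every hidden width be at least three, and let $(\theta,X)$ be generic. If the sample contains three disjoint rich sets, then the snapshot determines $\theta$.*

**Remark 3.2.** Richness concerns only the masks of $\theta$. At fixed depth, it can be checked for a given set by polynomially many rank computations on binary matrices.

**Remark 3.3.** Two neurons with the same mask violate (R2). The theorem is therefore consistent with the constructions of Anonymous (2027).

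*Proof.* We use four rank lemmas from Appendix A. Let $I_1,I_2,I$ be the rich sets, and let $\theta'$ have at most $p$ parameters and the same snapshot.

**Step 1: from values to coefficients.** Put $J=I_1\cup I_2$. By Lemma A.4 and (G2), the snapshot on $J$ has transcendence degree $p$ over $\mathbb Q(X_J)$. Its entries lie in $\mathbb Q(X_J,\theta')$. Hence $\theta'$ has exactly $p$ coordinates, and they are algebraically independent. Moreover, $\theta'$ is algebraic over the field generated by $X_J$ and these entries, and therefore over $\mathbb Q(X_J,\theta)$.

It follows that the coordinates of $X_I$ are algebraically independent over $\mathbb Q(\theta,\theta')$. The snapshot equalities on $I$ are thus polynomial identities in $X_I$. Comparing coefficients, and using the symmetry of $A_{ii}$ when $i=k$, gives

$$F_i=F_i',\qquad A_{ik}=A'_{ik}\qquad(i,k\in I).\tag{3}$$

From now on all vectors and matrices are restricted to $I$.

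The differential of $(F,A)$ is injective at $\theta$. Indeed, Lemma A.3 confines its kernel to the first-layer weights, and the last formula in (1) with Lemma A.2 removes those. By (3) and (G2), the differential of $(F',A')$ is injective at $\theta'$.

Consequently,

$$\text{within each hidden layer of }\theta',\text{ the masks are nonzero and distinct.}\tag{4}$$

A zero mask would make that neuron's bias invisible. If two masks agreed, we could apply one planar rotation to the two neurons' incoming weights, biases and outgoing weights. This is a linear isometry of parameter space that preserves the polynomials $F'_i$, and hence also $A'_{ik}$. Its generator would be a nonzero kernel vector at $\theta'$.

We now prove the following statement by induction on $l\le L$. The competitor has at least $l$ hidden layers, and the first $l$ have the same widths as those of $\theta$. After relabeling, there are signs $\varepsilon_v$, equal to $1$ on inputs, such that

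$$s'_v=s_v,\qquad\delta'_v=\varepsilon_v\delta_v,\qquad w'_{uv}=\varepsilon_u\varepsilon_vw_{uv}\qquad(v\text{ in layers }1,\dots,l).\tag{5}$$

The case $l=0$ is empty. Assume (5) for some $l<L$. It implies $H'_u(i)[1]=\varepsilon_uH_u(i)[1]$ in all layers up to $l$.

**Step 2: separating the next layer.** We show that $G^{l+1}=G'^{l+1}$.

Fix a node $u$ in layer $l$, taking the first input if $l=0$. Let $r_u(\theta)$ be the velocity at $\lambda=1$ of the following operation: multiply the incoming weights and bias of $u$, if any, by $\lambda$, and divide its outgoing weights by $\lambda$.

For hidden $u$, this multiplies $H_u$ by $\lambda$, divides $\delta_u$ by $\lambda$, and preserves all other $H$ and $\delta$. Thus $DF(r_u)=0$ and

$$DA_{ik}(r_u)=2G^{l+1}_{ik}H_u(i)H_u(k)^\top-2\delta_u(i)\delta_u(k)\Big(e_0e_0^\top+\sum_{t\in\text{layer }l-1}H_t(i)H_t(k)^\top\Big).$$

For the first input,

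$$DF_i(r_u)=-F_i[1]e_1,\qquad DA_{ik}(r_u)[0,0]=0,\qquad DA_{ik}(r_u)[1,1]=2G^1_{ik}-2A_{ik}[1,1].$$

The same formulas hold for the competitor. Let $\zeta$ be a transfer of $r_u(\theta')$, and put $\xi=\zeta-r_u(\theta)$. Let $I_u$ be the class where $u$ is inactive, or all of $I$ if $l=0$. Differentiating (3) and subtracting gives

$$DF(\xi)=0,\qquad DA_{ik}(\xi)[0,0]=0\quad(i,k\in I_u),\tag{6}$$

$$DA_{ik}(\xi)[1,1]=2\big(G'^{l+1}_{ik}-G^{l+1}_{ik}\big)H_u(i)[1]\,H_u(k)[1]\quad(i,k\in I).\tag{7}$$

We claim that $\xi=0$. For $l=0$, this follows from (6) by the injectivity argument of Step 1.

For $l\ge1$, differentiating the weight identities in (5) shows that $\xi$ vanishes on all weights into layers $1,\dots,l$. Lemma A.3 then leaves only the bias and outgoing weights of $u$. Hence

$$0=DF_i(\xi)=\xi_{b_u}\delta_u(i)e_0+H_u(i)\sum_v\xi_{uv}\delta_v(i).$$

If $u$ is active at $i$, then (R1) supplies an active path from the first input to $u$, so $H_u(i)[1]\ne0$ by (G1). Coordinate $1$ and Lemma A.2, on the class where $u$ is active, give $\xi_{uv}=0$. Coordinate $0$ then gives $\xi_{b_u}=0$.

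By (7), the two matrices agree everywhere if $l=0$. If $l\ge1$, they agree on each pair of samples at which $u$ is active. Letting $u$ vary and using (R1) proves $G^{l+1}=G'^{l+1}$.

**Step 3: separating its neurons.** Let $\Delta$ have rows $\delta_v^\top$ for $v$ in layer $l+1$. By Lemma A.2, $G^{l+1}=\Delta^\top\Delta$ has rank $m_{l+1}>1$. So layer $l+1$ of the competitor is hidden.

By (R1) and (G1), the support of each $\delta_v$ is that of $s_v$. In particular, $G^{l+1}$ has a positive diagonal. At every sample, the competitor therefore has an active path from layer $l+1$ to its output. Since $\theta'$ is generic, each $\delta'_t$ in that layer has the same support as $s'_t$. By (4), these vectors are nonzero and pairwise nonproportional.

Fix such a neuron $t$, and let $\zeta$ be a transfer of $r_t(\theta')$. With $\dot\Delta=D\Delta(\zeta)$, differentiating $G^{l+1}=G'^{l+1}$ gives

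$$\dot\Delta^\top\Delta+\Delta^\top\dot\Delta=-2\delta'_t\delta_t'^\top.$$

The vector $\delta'_t$ lies in the range of $G'^{l+1}=\Delta^\top\Delta$, so the right side vanishes on $\ker\Delta$. On the class where $v$ is inactive, row $v$ of both $\Delta$ and $\dot\Delta$ vanishes, while the other rows of $\Delta$ are independent by Lemma A.2. Lemma A.1 now shows that $\delta'_t$ is a multiple of a single $\delta_v$.

Different $t$ give different $v$. The matrices $\delta_v\delta_v^\top$ are independent, so $G^{l+1}=G'^{l+1}$ forces every $v$ to occur, with multiple $\pm1$. After relabeling, $\delta'_v=\varepsilon_v\delta_v$ and $s'_v=s_v$.

To compare the weights into this layer, use the formula for $F_i[\alpha]$ in (1) if $l=0$. Otherwise use the formula for $\delta_u$ on the class where $u$ is active. In either case,

$$\sum_v(w_{uv}-\varepsilon_u\varepsilon_vw'_{uv})\delta_v=0$$

on a set where these $\delta_v$ are independent. This proves (5) for $l+1$.

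**Step 4: depth, biases and signs.** The first $L$ hidden widths agree. A further hidden layer would give $\theta'$ more than $p$ parameters, so the architectures agree.

Put $\varepsilon_o=1$. The first formula in (1) gives $w'_{uo}=\varepsilon_uw_{uo}$. The second, together with Lemma A.2, gives $b'_v=\varepsilon_vb_v$. Since the masks agree, $z'_v(x_i)=\varepsilon_vz_v(x_i)$ on $I$. At a sample where $v$ is active, $z_v>0$ and $z'_v\ge0$. Thus every sign is $1$, and $\theta'=\theta$ after relabeling. ∎

## 4 RANDOM NETWORKS

Let $m=\max_{0\le l\le L}m_l$. Draw the inputs independently from $\mathcal N(0,I_d)$, and the weights into layer $l$ independently from $\mathcal N(0,2/m_{l-1})$. Draw further independent variables $\beta_v\sim\mathcal N(0,1/m)$. Set $b_o=\beta_o$ and, layer by layer,

$$b_v=\beta_v-\frac1n\sum_{i=1}^n\sum_uw_{uv}h_u(x_i)\qquad(v\text{ hidden}).\tag{8}$$

We call this the *centered Gaussian initialization*. It combines the weight variance of He et al. (2015) with the bias centering used in data-dependent initialization (Krähenbühl et al., 2016; Salimans and Kingma, 2016). The small terms $\beta_v$ give $(\theta,X)$ a joint density.

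**Theorem 4.1.** *Fix $L\ge1$ and $\kappa>1$. There is a constant $C=C(L,\kappa)$ with the following property. Suppose that*

$$m_l\ge m^{1/\kappa}\quad(0\le l\le L),\qquad m(\log m)^C\le n\le m^\kappa.$$

*For Gaussian inputs and the centered Gaussian initialization, the snapshot determines $\theta$, except with probability decaying faster than every power of $m$.*

*Proof.* Split the sample into three nearly equal parts. By Proposition B.4, all three are rich with the stated probability. The pair $(\theta,X)$ is almost surely generic, so Theorem 3.1 applies. ∎

**Proposition 4.2.** *Let $(\theta,X)$ be generic and $m_1\ge2$.*

1. *If $n(n+3)/2<p$, the snapshot does not determine $\theta$.*
2. *If $n\le d$, the snapshot does not determine $\theta$.*
3. *If $n<p-N$, the predictions alone do not determine $\theta$, even up to permutation and neuronwise rescaling.*

*Proof.* The masks are constant near $\theta$. By genericity, the snapshot map and the prediction map have locally constant rank there. Their fibers are therefore manifolds of dimensions at least $p-n(n+3)/2$ and $p-n$. Permutation orbits are finite, and rescaling orbits have dimension $N$. This proves 1 and 3.

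For 2, choose a unit vector $\omega\in\mathbb R^{d+1}$ orthogonal to all $\bar x_i$, with coordinates algebraic over $\mathbb Q(X)$. For each first-layer neuron, let $q_v$ be the component of $(b_v,w_{1v},\dots,w_{dv})$ along $\omega$. Genericity gives $q\ne0$. Rotating $q$ in $\mathbb R^{m_1}$ is a linear isometry of parameter space that preserves every training preactivation. It produces infinitely many networks with the same snapshot. ∎

**Remark 4.3.** If $d$, or each of two consecutive layer sizes, is at least a fixed fraction of $m$, then Proposition 4.2 requires $n=\Omega(m)$. This includes all networks with $L\ge2$ and equal hidden widths, for any input dimension allowed in Theorem 4.1. If all layer sizes are comparable, then $p=\Theta(m^2)$ and the threshold is $\sqrt p$ up to logarithms.

## 5 FURTHER REMARKS

**Snapshots during training.** Theorem 3.1 is not tied to initialization. Fix labels and sample weights, and run gradient descent on the squared loss $\mathcal L$ with constant rate $\eta$.

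**Corollary 5.1.** *Fix the sample size and an architecture with hidden widths at least three, and let $(\theta_0,X)$ have a density. For all but finitely many $\eta$, the following holds almost surely. At every step $k$ at which the sample contains three disjoint rich sets, the snapshot determines $\theta_k$. It then also determines all later functions and breakpoint histories.*

*Proof.* For each of the finitely many mask assignments, the update of $(\theta,X)$ is a polynomial map with Jacobian determinant $\det(I-\eta\nabla^2\mathcal L)$. Evaluating at one point shows that this polynomial is nonzero for all but at most $p$ values of $\eta$. Such a map pulls null sets back to null sets. The set where a preactivation vanishes is also null. By induction, each $(\theta_k,X)$ has a density and is almost surely generic. Apply Theorem 3.1 and the fact that gradient descent commutes with neuron permutations. ∎

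Theorem 4.1 verifies the richness hypothesis at step zero. We do not prove that it persists.

**The role of centering.** ReLU features have a nonzero mean. Without (8), this gives each neuron beyond the first layer a random offset, which can make some activation patterns rare. Theorem 3.1 still applies whenever its hypothesis holds, but we do not claim the sample bound of Theorem 4.1 for uncentered deep networks.

## 6 DISCUSSION

Anonymous (2027) show that a whole training record can fail to determine a network. For the centered random networks considered here, one snapshot determines it once the sample size exceeds the largest layer size by a polylogarithmic factor. An exact NTK matrix, together with the predictions, then loses nothing about the network except the names of its neurons.

The argument depends on exact real values. The precision needed for approximate recovery, the existence of an efficient algorithm, and the removal of the logarithmic factor are not settled here.

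## A RANK LEMMAS

**Lemma A.1 (Variations of a Gram matrix).** *Let $\Delta$ be a real matrix with independent rows, and let $\dot\Delta$ have the same size. Suppose that, for each $v$, one of the following holds:*

- *row $v$ of $\dot\Delta$ is zero;*
- *on some set of columns, row $v$ of both matrices vanishes and the other rows of $\Delta$ are independent.*

*If $M=\dot\Delta^\top\Delta+\Delta^\top\dot\Delta$ vanishes on $\ker\Delta$, then $\dot\Delta=B\Delta$ with $B$ diagonal. In particular, $M=0$ implies $\dot\Delta=0$. If $M$ has rank one, its range is spanned by one row of $\Delta$.*

*Proof.* For $y\in\ker\Delta$ we have $\Delta^\top\dot\Delta y=0$, hence $\dot\Delta y=0$. Thus $\dot\Delta=B\Delta$ for some $B$. Either alternative forces the off-diagonal entries in row $v$ of $B$ to vanish. Finally, $M=2\Delta^\top B\Delta$ has the same rank as $B$. ∎

In the rest of this appendix, $(\theta,X)$ is generic and all hidden widths are at least three. Let $\theta^\flat$ be $\theta$ with its biases set to zero. The masks remain those of $\theta$.

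**Lemma A.2 (Independent backpropagated vectors).** *Let $I$ be rich and $|Q|\le2$. On each class of $Q$ in $I$, the vectors $\delta_v$, for all hidden $v\notin Q$ and $v=o$, are linearly independent.*

*Proof.* Choose a neuron $c_l\notin Q$ in each hidden layer, and put $c_{l}=o$ for $l=L+1$. By (G1), we may set all weights into these chosen nodes to $1$ and all other weights to $0$. For $v$ in hidden layer $l$, this gives

$$\delta_v(i)=s_v(i)\prod_{j=l+1}^{L}s_{c_j}(i).$$

Suppose $\sum_{v\notin Q}a_v\delta_v=0$ on the class. Descend from $l=L$ to $l=1$, assuming that all coefficients above layer $l$ vanish except possibly $a_{c_{l+1}}$.

Restrict to the subclass where $c_{l+1},\dots,c_L$ are active and $c_l$ is inactive. At most $L+2$ bits have been prescribed. On this subclass, $\delta_{c_l}$ and all vectors from lower layers vanish, so

$$a_{c_{l+1}}\mathbf 1+\sum_{v\in\text{layer }l,\ v\notin Q\cup\{c_l\}}a_vs_v=0.$$

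By (R2), all these coefficients are zero, which continues the induction. At the end only $a_{c_1}$ remains. It vanishes because some sample in the class activates every $c_l$ with $l\le L$. ∎

**Lemma A.3 (The snapshot at zero input).** *Let $I$ be rich. Let $I_0$ be either $I$ or the class where one hidden neuron $u$ is inactive. At either $\theta$ or $\theta^\flat$, suppose that*

$$DF_i(\xi)[0]=0,\qquad DA_{ik}(\xi)[0,0]=0\qquad(i,k\in I_0).$$

*Then $\xi$ vanishes outside the first-layer weights and, in the second case, the bias and incident weights of $u$.*

*Proof.* These observations do not depend on the excepted parameters. The claim is therefore that their Jacobian in the remaining parameters has full column rank. By (G1), it suffices to work at $\theta^\flat$. When $I_0=I$, ignore the references to $u$ below.

At $\theta^\flat$, every $H_t(i)[0]$ is zero, so the products of these coordinates in (2) have zero derivative. Let $\Delta$ have rows $\delta_v^\top$ on $I_0$, for all non-input nodes $v\ne u$. The hypothesis on $A$ becomes $D(\Delta^\top\Delta)(\xi)=0$.

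Lemma A.1 applies. The output row has zero derivative, and for hidden $v$ we use Lemma A.2 on the subclass where $v$ is inactive. Hence $D\delta_v(\xi)=0$ on $I_0$ for every $v$. This includes $u$, whose vector is identically zero there.

Now fix a hidden $v\ne u$, and differentiate the first formula in (1) on the subclass where $v$ is active. We get $\sum_{t\ne u}\xi_{vt}\delta_t=0$, so these $\xi_{vt}$ vanish by Lemma A.2. The second formula in (1) gives $\sum_{v\ne u}\xi_{b_v}\delta_v=0$, which removes the biases. ∎

**Lemma A.4 (Full rank of the snapshot).** *If $I_1$ and $I_2$ are disjoint rich sets, the snapshot on $I_1\cup I_2$ has injective differential in $\theta$.*

*Proof.* By (G1), we may work at $\theta^\flat$ and set $x_i=0$ for $i\in I_1$. Lemma A.3 then confines every kernel vector to the first-layer weights. It remains to show that $DK$ on $I_2$ is injective in those weights.

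For this remaining rank statement, specialize further by setting the weights from layer $1$ to layer $2$ to zero. Let $H$ be the matrix with entries

$$H_{vi}=s_v(i)\sum_\alpha w_{\alpha v}x_{i\alpha}\qquad(v\in\text{layer }1,\ i\in I_2).$$

The only term of $K_{ik}$ that now depends on the first-layer weights is $G^2_{ik}(H^\top H)_{ik}$. Every $G^2_{ik}$ is nonzero by (R1) and (G1); for $L=1$ it equals $1$. Thus a kernel vector $\xi$ satisfies $D(H^\top H)(\xi)=0$.

The rows of $H$ are independent, and the rows other than $v$ are independent on the class where $v$ is inactive. To see this, set all inputs and all first-layer weight vectors equal to one coordinate vector. The rows then become the masks, and (R2) and (G1) apply.

Lemma A.1 gives $DH(\xi)=0$. So $\sum_\alpha\xi_{\alpha v}x_{i\alpha}=0$ whenever $v$ is active at $i$. By (R2) there are at least $d$ such inputs, and by genericity they span $\mathbb R^d$. Hence $\xi=0$. ∎

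## B RICHNESS AT THE CENTERED GAUSSIAN INITIALIZATION

We use the assumptions of Theorem 4.1. Put $\ell=\log m$ and $c=1/(3\kappa)$. Constants depend only on $L$ and $\kappa$, and all index sets have size at most $m^\kappa$.

An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $m$. Our bounds are uniform, so we may intersect polynomially many such events.

A centered Gaussian vector is *nearly white* if its covariance differs from the identity by at most $m^{-c}$ in each entry. Consider $k=o(m^c)$ of its coordinates, with covariance $\Sigma$. Their density relative to the standard Gaussian measure $\gamma_k$ has squared $L^2(\gamma_k)$ norm $\det(I-(\Sigma-I)^2)^{-1/2}$. This tends to $1$ because $\|\Sigma-I\|_F\le km^{-c}$. By Cauchy–Schwarz, for large $m$ every event $E$ on these coordinates satisfies

$$\Pr(E)\le2\sqrt{\gamma_k(E)}.\tag{9}$$

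**Lemma B.1 (Nearly white preactivations).** *Set $\sigma_l^2=2(1-1/\pi)^{l-1}$. W.o.p. over $X$ and the layers below $l$, the vectors $(z_v(x_i)/\sigma_l)_{i\le n}$, for $v$ in hidden layer $l$, are conditionally independent and nearly white.*

*Proof.* Put $\tau=\ell m^{-1/(2\kappa)}=o(m^{-c})$. Let $\Gamma^l$ be the Gram matrix of the layer-$l$ activation vectors, multiplied by $2/m_l$. We show by induction that, entrywise and w.o.p.,

$$\Gamma^{l-1}=\sigma_l^2I+a_l\mathbf 1\mathbf 1^\top+O(\tau)$$

for constants $a_l$. For $l=1$, this is Bernstein's inequality with $a_1=0$.

By (8), the preactivation vectors in layer $l$ are conditionally independent centered Gaussians with covariance

$$P\Gamma^{l-1}P+m^{-1}\mathbf 1\mathbf 1^\top=\sigma_l^2I+O(\tau),\qquad P=I-n^{-1}\mathbf 1\mathbf 1^\top.$$

This is the assertion for layer $l$.

For standard Gaussians $g,g'$ with correlation $\cos t$, we have $2\mathbb E[g_+g'_+]=(\sin t+(\pi-t)\cos t)/\pi$ (Cho and Saul, 2009). Hence the conditional mean of $\Gamma^l$ is $\sigma_l^2+O(\tau)$ on the diagonal and $\sigma_l^2/\pi+O(\tau)$ elsewhere. Each entry is an average of $m_l$ independent subexponential variables. Bernstein's inequality bounds all deviations by $\tau$ w.o.p., which closes the induction. ∎

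The next lemma finds coordinates in intervals much shorter than the covariance error.

**Lemma B.2 (Hitting a short interval).** *There is a constant $C_0$ with the following property. Let $(g_i)_{i\in S}$ be nearly white, $|y|\le2$, and $m^{-2}\le\epsilon\le1$. W.o.p., at least $\lfloor|S|\epsilon/\ell^{C_0}\rfloor$ indices satisfy $|g_i-y|\le\epsilon$.*

*Proof.* Fix an integer $R\ge4/c$. At the cost of a constant factor, assume $\epsilon\le2^{-R}$. Then $\rho=\epsilon^{1/R}$ lies in $[m^{-c/2},1/2]$. Represent $g$ by independent copies as

$$g=ag^{(0)}+\sum_{j=1}^{R-1}\rho^jg^{(j)},\qquad a^2=1-\sum_{j=1}^{R-1}\rho^{2j}\ge\tfrac12.$$

Reveal the copies in order. At stage $j$, keep those surviving indices whose partial sum is within $\rho^{j+1}$ of $y$. Given the past, an index is kept when $g_i^{(j)}$ lies in a specified subinterval of $[-4,4]$ of length at least $2\rho$.

Divide the survivors into blocks of size $k=\lceil\ell^2/\rho\rceil=o(m^c)$. For independent standard Gaussians, a block has no successful index with probability $e^{-\Omega(\ell^2)}$. By (9), every complete block keeps an index w.o.p. After $R$ stages, at least $\lfloor|S|/k^R\rfloor$ indices remain, and $k^R\le(2\ell^2)^R/\epsilon$. ∎

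A vector in a $k$-dimensional subspace is fixed by $k$ suitably chosen coordinates. Odlyzko (1988) used this for independent signs. We apply it to correlated signs by resampling at a scale on which few of the chosen coordinates can change.

**Lemma B.3 (A mask avoids a fixed subspace).** *Let $(g_i)_{i\in S}$ be nearly white, with $|S|\ge m\ell^{C_0+5}$. Let $V\subset\mathbb R^S$ be a fixed subspace of dimension at most $m$. W.o.p., $s=(\mathbf 1\{g_i>0\})_{i\in S}$ is not in $V$.*

*Proof.* Choose a set $\Pi$ of at most $m$ coordinates on which $V$ projects injectively. Put $\epsilon=1/(m\ell^2)$, $q=\lceil\ell\rceil$ and $r=\lceil\ell^2\rceil$. Write $g=y+\epsilon g'$, where $y=\sqrt{1-\epsilon^2}\,g''$ and $g',g''$ are independent copies of $g$.

Two properties of $y$ hold w.o.p. First, by Lemma B.2, at least $r$ coordinates satisfy $|y_i|\le\epsilon$. Second, fewer than $q$ coordinates in $\Pi$ satisfy $|y_i|\le\epsilon\ell$. For the second property, any $q$ coordinates have covariance at least $I/2$, and therefore joint density at most $1$. A union bound gives failure probability at most $m^q(2\epsilon\ell)^q=(2/\ell)^q$.

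Condition on such a $y$. W.o.p., all $|g'_i|<\ell$. On that event, $s|_\Pi$ belongs to a list of at most $2^q$ patterns determined by $y$. So $s\in V$ would force $s$ to be one of at most $2^q$ specified vectors.

Apply (9) to $r$ coordinates with $|y_i|\le\epsilon$. Each specified vector has conditional probability at most $2\Phi(1)^{r/2}$, where $\Phi$ is the standard normal distribution function. The total, $2^{q+1}\Phi(1)^{r/2}$, decays faster than every power of $m$. ∎

**Proposition B.4.** *If $C$ is large enough, any fixed set $I$ with $|I|\ge\lfloor n/3\rfloor$ is rich w.o.p.*

*Proof.* By Lemma B.1, a given neuron is active on two given samples with conditional probability at least $1/5$. Conditional independence within each layer proves (R1) w.o.p.

For (R2), fix $Q$ with $|Q|\le L+2$ and prescribe its bits. Process its neurons in increasing order of layer. For each one, apply Lemma B.2 to the samples retained so far, with $\epsilon=1$ and $y=\pm2$ according to its bit. The retained set depends only on lower layers and on other neurons in the current layer, so Lemma B.1 justifies this application.

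For large $C$, we obtain w.o.p. at least $m\ell^{C_0+5}\ge d$ samples with the prescribed bits and

$$|z_t(x_i)|\ge\sigma_L\qquad(t\in Q).\tag{10}$$

Now fix a hidden neuron $v\notin Q$ in layer $l$. The class may depend on $v$ through later neurons in $Q$. To remove this dependence, form an auxiliary network by setting $h_v=0$ and recomputing the later layers, including their centering, with the same weights and variables $\beta_t$. Its preactivations $\tilde z_t$, for $t\ne v$, do not depend on $\beta_v$ or on the weights into $v$.

W.o.p., these preactivations are uniformly close to the original ones. They are unchanged through layer $l$. In layer $l+1$, the difference is $w_{vt}$ times the centered activation of $v$, which is $O(\ell^2/\sqrt{m_l})$ w.o.p. In each later layer, the difference is conditionally Gaussian. Its standard deviation is at most $2\sqrt2$ times the largest difference in the preceding layer. Consequently, w.o.p.,

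$$\max_{t\ne v,\ i}|z_t(x_i)-\tilde z_t(x_i)|=O\big(\ell^{L+2}m^{-1/(2\kappa)}\big)=o(1),$$

where $t$ ranges over hidden neurons.

Let $S\subset I$ consist of the samples with the prescribed bits in the auxiliary network and with $|\tilde z_t|\ge\sigma_L/2$ on $Q$. W.o.p., $S$ contains the samples in (10) and is contained in the original class.

Condition on $X$ and on all weights and variables $\beta_t$, except $\beta_v$ and the weights into $v$. This fixes $S$ and the other masks in layer $l$, while $z_v/\sigma_l$ remains nearly white. Those masks and $\mathbf 1$ span a space of dimension at most $m$ on $S$. By Lemma B.3, $s_v$ lies outside it w.o.p. It therefore also lies outside the corresponding span on the whole class.

Doing this for every $v\notin Q$ shows that each mask has coefficient zero in any linear relation considered in (R2). The class is nonempty, so the coefficient of $\mathbf 1$ is zero as well. A union bound over the polynomially many choices of $Q$, its bits and $v$ completes the proof. ∎
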